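# Graph Trees with Attention and Random Features Match Fixed-Depth GNNs on Sparse Block Models with Bounded Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Trees with Attention (GTA) compete with Graph Neural Networks (GNNs) on benchmarks, but the guarantees that accompany them concern separating pairs of graphs. We prove a guarantee on prediction error. Consider vertex classification in a block model with $q$ classes, arbitrary vertex features, and edge probabilities $(d+\kappa_{ab}\sqrt d)/n$, where $|\kappa_{ab}|\le K$, the degree $d$ is fixed, and $n\to\infty$. For every depth $L$ and every $\varepsilon>0$, some GTA ensemble has error within $\varepsilon$ of the best rule that sees the $L$-hop neighborhood. Its size is bounded in terms of $\varepsilon,L,q,K$ alone, so it grows neither with $n$ nor with $d$. The splits are unmodified, but they use extra ternary random features, drawn at each vertex without looking at the graph. For two symmetric classes with Gaussian features and large $d$, the ensemble is within $\varepsilon$ of the Bayes error given the whole graph. Attention cannot be dropped: on some of these models bounded ensembles with attention are almost always right, while ensembles without it and with $o(\sqrt d/\log d)$ splits are close to chance. These are existence results, and we do not analyze greedy training.

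## 1 Introduction

Ensembles of decision trees are a standard first choice for tabular data. On graphs, that role belongs to message-passing GNNs. Bechler-Speicher, Globerson and Gilad-Bachrach [1] proposed GTA in order to carry trees over to graphs, and found experimentally that boosted GTA is competitive with GNNs. Their theory exhibits pairs of graphs that GTA separates and other models do not. It leaves open the question that their experiments raise: can a tree ensemble of bounded size *predict* as accurately as a GNN?

There is reason for doubt. A GNN keeps a vector at every vertex and rewrites it in every layer. A GTA split sees a single attention-set, which is one bit per vertex, and it can only shrink that set. All vertices face the same threshold, so there is no evident way to update some of them while the others keep a partial result. When a vertex has many weakly informative neighbors, a bounded ensemble also cannot inspect them one at a time.

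In this work we show that, on sparse block models with bounded signal, these restrictions cost an arbitrarily small amount of accuracy once the trees have random features. The reason is a feedback effect. A vertex slightly influences which of its neighbors remain in the attention-set, and this influence returns to it at the next split. We amplify this echo until a common threshold acts on one chosen group of vertices and spares the rest. A shrinking attention-set can then carry out a layered computation.

**The main contributions** are: (1) With auxiliary random features, GTA ensembles of size independent of the graph size and of the degree come within $\varepsilon$ of every depth-$L$ GNN on these models (Theorem 3.4). (2) They come within $\varepsilon$ of the Bayes error in the symmetric two-class Gaussian model of large degree (Corollary 3.5). (3) Without attention, the size must grow polynomially with the degree on some of these models, for any auxiliary features and walk lengths (Theorem 4.1).

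Our ensembles depend on the model, and their size bounds are very large constants. We report no experiments.

## 2 Related Work

**Tree-based methods on graphs** Attention-sets were introduced for set data by Hirsch and Gilad-Bachrach [2] and extended to graphs in [1], which was later published as TREE-G. We know of no earlier optimality guarantee for the prediction error of these models. Chen, Chen and Bruna [3] separated the expressive power of GNNs from that of perceptrons applied to linearly propagated features. Theorem 4.1 is a statistical separation in the same spirit.

**Inference on block models** The scaling $d+\kappa\sqrt d$ is the usual one for keeping the signal-to-noise ratio bounded as the degree grows [4]. Belief propagation is the optimal local rule [5]. The closest work to ours is by Baranwal, Fountoulakis and Jagannath [6], who realize an optimal local classifier as a message-passing network. We ask the corresponding question for trees. The Gaussian approximation of belief propagation [5, 7] and its relation to tree-shaped polynomials [8] are known, and Lemma 3.1 adapts them.

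**Random features and peeling** Random features strengthen GNNs by acting as identifiers [9, 10]. Lemma 3.3 uses this idea, which gives a size that grows with the degree. A chain of attention-sets is a peeling procedure. For hidden cliques, the peeling algorithm of [11] needs size $1.261\sqrt n$, whereas belief propagation needs $\sqrt{n/e}$ [12]. One might therefore expect peeling to lose information.

**Borrowed techniques** Our construction uses color-coding [13]. The echo is the Onsager reaction of statistical physics, as it appears in the dynamic cavity method [14]. The recursion for irreversible dynamics is as in [15]. What we add is the use of this reaction to address groups of vertices. The lower bound combines Nisan's method for threshold gates [16] with distributed correlation testing, studied in [17].

## 3 Graph Trees on Block Models

Section 3.2 introduces the statistics from which an optimal predictor can be built. Section 3.3 constructs trees that compute them, and Section 3.4 states the results.

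### 3.1 Preliminaries

As in [1], graphs have *vertices* and decision trees have *nodes*. We write $\ell$ for walk length and keep $d$ for degree.

**Trees.** Let $A$ be the $0/1$ adjacency matrix on the vertex set $V$. A split node has a feature $f$, a walk length $\ell$, a threshold $\theta$ and an attention-set $S$. It computes
$$h=(A^\ell\odot \mathbf 1_S\mathbf 1_S^{\top})f,$$
routes the queried vertex $i$ according to whether $h_i\le\theta$, and generates the sets $\{j\in S:h_j>\theta\}$ and $\{j\in S:h_j\le\theta\}$. The set $S$ is either $V$ or a set generated by an ancestor. A node may also use the identity matrix as its mask.

A *forest* is a finite sum of trees with vector-valued leaves, and it predicts the largest coordinate. Its *size* is its total number of split nodes. Forests may use *auxiliary features* $f(j)=\varphi(x_j,U_j)$. Here $x_j$ is the observed feature of $j$, the seeds $U_j$ are i.i.d. and independent of the data, and $\varphi$ is part of the forest.

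A forest is *basic* if its features take values in $\{-1,0,1\}$, all walk lengths are at most $1$, and each node uses $V$ or a set generated by its parent. The last two conditions are the default configuration of [1]. A forest is *attention-free* if each node uses $V$ or the identity mask.

**Models.** A *$(q,K)$-model* consists of:

- a prior $\pi$ on the classes $[q]$ and a target map $y:[q]\to[q]$;
- a feature distribution $\nu_a$ for each class $a$;
- a degree $d\ge1$ and a symmetric matrix $\kappa$ with $|\kappa_{ab}|\le K$ and $d_{ab}:=d+\kappa_{ab}\sqrt d\ge0$.

Each of $n$ vertices independently draws a class $\sigma_j\sim\pi$ and a feature $x_j\sim\nu_{\sigma_j}$. Each edge $ij$ is present independently with probability $d_{\sigma_i\sigma_j}/n$. The task is to predict $y(\sigma_o)$ at a fixed vertex $o$ from the graph and the features.

For a fixed model, every ball of fixed radius around $o$ converges in total variation, as $n\to\infty$, to the corresponding ball of a branching process $\mathcal T$ [18, 19]. In $\mathcal T$ the root has a class drawn from $\pi$, and a vertex of class $a$ has $\mathrm{Poisson}(\pi_bd_{ab})$ children of class $b$. The output of a forest $F$ depends on a ball of bounded radius. Its error probability therefore has a limit $\operatorname{err}(F)$, which is its error on $\mathcal T$.

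An *$L$-local rule* is any randomized function of the ball of radius $L$ with its features. This includes all GNNs whose output depends only on that ball, of any width and precision. The best error of such rules converges to $R_L$, the Bayes error given the first $L$ generations of $\mathcal T$. From now on we work on $\mathcal T$, and $\mathbb E$ and $\|\cdot\|_r$ refer to $\mathcal T$ together with the seeds.

### 3.2 Pattern Statistics

A *statistic* $g$ is a function of finitely many generations of a rooted tree with features, the classes being hidden. We write $g(j)$ for its value on the subtree at $j$. The normalized neighbor sum is
$$Yg=\frac1{\sqrt d}\Big(\sum_{j\text{ child of }o}g(j)-d\,\mathbb Eg\Big).\tag{1}$$

A *pattern* is a finite rooted tree in which each vertex $u$ carries a function $\psi_u$ from features to $[\frac12,1]$. Define recursively
$$m_u=\psi_u(x_o)\prod_{v\text{ child of }u}Ym_v .\tag{2}$$
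The statistic of the pattern is $m_{\rm root}$. A *pattern polynomial of complexity $C$* is a linear combination of at most $C$ such statistics, with at most $C$ vertices each and coefficients in $[-C,C]$.

### 3.3 Addressing Vertices through Attention

Number the vertices of a pattern $1,\dots,k$, with children before parents. Let $\bar v$ be the parent of $v$, and put $\bar k=k$. Choose small numbers $z_1\gg\dots\gg z_k>0$.

Each graph vertex $j$ independently receives a color. It is $v$ or $-v$ with probability $z_v^2\psi_v(x_j)$ each, and $0$ with the remaining probability. The auxiliary features are
$$f_v=\mathbf 1\{\text{color }v\}-\mathbf 1\{\text{color }{-v}\},\qquad f_v^+=\mathbf 1\{\text{color }v\}.$$
Start from $S=V$, and for $u=1,\dots,k$ perform the following steps.

- **Call $u$.** Keep $i\in S$ if the sum of $f_u$ over its neighbors in $S$ is positive.
- **Read $v$**, for each child $v$ of $u$ in turn. Keep $i\in S$ if the sum of $f_v^+$ over its neighbors in $S$ is at most $\theta_v$.

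These $2k-1$ steps form a chain of GTA splits. One more split, with $\ell=0$, gives a basic tree that outputs $1$ if $o$ survives and has color $k$, and $0$ otherwise.

To see why this helps, suppose that $i$ has color $u$. In the call of $u$ it adds $1$ to the sum at each neighbor. These sums have standard deviation of order $z_u\sqrt d$, so each neighbor becomes more likely to survive, by about $1/(z_u\sqrt d)$. The vertex $i$ has about $z_v^2d$ neighbors of color $v$. Its count in the read of $v$ therefore rises by about $z_v/z_u\gg1$ standard deviations.

We place $\theta_v$ at this raised value, specified in Eq. (6). Vertices of color $u$ then lie near the threshold and respond to the state of color $v$. Vertices of all other colors lie far below it and survive.

### 3.4 Properties of the Construction

Let $\beta^L_a$ be the posterior probability that the root has class $a$, given $L$ generations.

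**Lemma 3.1.** *For all $\varepsilon>0$, $L$, $q$ and $K$ there are $C$ and $d_0$ such that, in every $(q,K)$-model with $d\ge d_0$, each $\beta_a^L$ is within $\varepsilon$ in $\|\cdot\|_2$ of a pattern polynomial of complexity $C$.*

The next lemma is the central step. Averaging the tree of Section 3.3 over colorings gives, up to a very small error, a smooth function of $z$. One of its Taylor coefficients contains the statistic of the pattern, and a weighted ensemble extracts that coefficient.

**Lemma 3.2.** *For all $\varepsilon>0$, $k$ and $K$ there are $N$ and $d_0$ such that, in every $(q,K)$-model with $d\ge d_0$, the statistic of every pattern with at most $k$ vertices is within $\varepsilon$ in $\|\cdot\|_2$ of the output of a real-valued basic forest of size at most $N$.*

For bounded degrees, a tree can afford to read the entire neighborhood.

**Lemma 3.3.** *For all $\varepsilon>0$, $L$, $q$, $K$ and $d_0$ there is $N$ such that every $(q,K)$-model with $d\le d_0$ has a basic forest $F$ of size at most $N$ with $\operatorname{err}(F)\le R_L+\varepsilon$.*

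Together the lemmas give the main result.

**Theorem 3.4.** *For all $\varepsilon>0$, $L$, $q$ and $K$ there is $N$ such that every $(q,K)$-model, whatever its degree, prior and feature distributions, has a basic forest $F$ with auxiliary features, of size at most $N$, with*
$$\operatorname{err}(F)\le R_L+\varepsilon .$$

In the standard two-class model, the comparison extends to predictors that see everything.

**Corollary 3.5.** *Let the classes $\pm1$ be equally likely, with $y(a)=a$, $\kappa_{ab}=\lambda ab$ and $\nu_a=\mathcal N(a\sqrt\mu,1)$, where $\mu>0$. Let $R_n^*$ be the Bayes error given the whole graph and all features. For every $\varepsilon>0$ there are $N$ and $d_0$, depending only on $\varepsilon,\lambda,\mu$, such that for every fixed $d\ge d_0$ some basic forest $F$ with auxiliary features, of size at most $N$, has $\operatorname{err}(F)\le\liminf_nR_n^*+\varepsilon$.*

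The proofs are in Appendix B.

## 4 Comparison with Trees without Attention

The ablations in [1] suggest that attention matters for accuracy. The next theorem confirms this, and shows that auxiliary features alone do not explain Theorem 3.4.

**Theorem 4.1.** *For every $\varepsilon\in(0,\frac12)$ there are $K$, $N$ and $(16,K)$-models, one for each $d\ge K^2$, with a balanced binary target and the following properties.*

1. *Each model has a basic forest with auxiliary features, of size at most $N$, with error at most $\varepsilon$.*
2. *If $F_d$ are attention-free forests of size $o(\sqrt d/\log d)$, with arbitrary real auxiliary features and arbitrary walk lengths, then $\liminf_{d\to\infty}\operatorname{err}(F_d)\ge\frac12-\varepsilon$.*

In these models the target is encoded in a weak correlation between two hidden signs of the neighbors. Two parties, each holding one kind of sign, can evaluate an attention-free split with $O(\log d)$ bits of communication. Detecting the correlation takes polynomially many bits.

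## 5 Conclusion

On sparse block models with bounded signal, GTA ensembles with auxiliary random features approach the accuracy of every fixed-depth GNN, at a size independent of the graph and of its degree. This already holds for walks of length one and attention to the parent node only. It fails without attention. Three questions remain open: whether greedy training finds comparable ensembles, whether the auxiliary features can be removed, and whether the size can be made independent of $K$.

## References

[1] M. Bechler-Speicher, A. Globerson, R. Gilad-Bachrach. Graph trees with attention. arXiv:2207.02760. Revised as TREE-G: Decision trees contesting graph neural networks, *AAAI*, 2024.

[2] R. Hirsch, R. Gilad-Bachrach. Trees with attention for set prediction tasks. *ICML*, 2021.

[3] L. Chen, Z. Chen, J. Bruna. On graph neural networks versus graph-augmented MLPs. *ICLR*, 2021.

[4] Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.

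[5] E. Mossel, J. Xu. Local algorithms for block models with side information. *ITCS*, 2016.

[6] A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. *NeurIPS*, 2023.

[7] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[8] A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

[9] R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

[10] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

[11] Y. Dekel, O. Gurel-Gurevich, Y. Peres. Finding hidden cliques in linear time with high probability. *Combin. Probab. Comput.*, 2014.

[12] Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.*, 2015.

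[13] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[14] Y. Kanoria, A. Montanari. Majority dynamics on trees and the dynamic cavity method. *Ann. Appl. Probab.*, 2011.

[15] A. Y. Lokhov, M. Mézard, L. Zdeborová. Dynamic message-passing equations for models with unidirectional dynamics. *Phys. Rev. E*, 2015.

[16] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[17] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[18] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 2007.

[19] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[20] V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.*, 2005.

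[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.

## Appendix A

This appendix collects the supporting facts used in the proofs.

### A.1 The Operator $Y$

Given that the root has class $a$, the subtrees at its children form a Poisson process independent of $x_o$. Its intensity is $d_{a\sigma}$ times the law of $\mathcal T$, where $\sigma$ is the class of the subtree's root. The conditional mean and joint cumulants are therefore
$$\mathbb E[Yg\mid a]=\mathbb E[\kappa_{a\sigma}g],\qquad \operatorname{cum}(Yg_1,\dots,Yg_r\mid a)=d^{-r/2}\,\mathbb E[d_{a\sigma}g_1\cdots g_r]\quad(r\ge2).\tag{3}$$
Since $d_{ab}\le(1+K)d$, for every even $r$ we get
$$\|Yg\|_r\le C_{r,K}\|g\|_r.\tag{4}$$

Thus pattern polynomials of bounded complexity have bounded moments, uniformly in the model. They are closed under sums, products and $Y$, with a bounded increase in complexity. Here we use that a bounded function of $x_o$ is a combination of the constant $1$ and a $[\frac12,1]$-valued function.

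### A.2 Standard Facts

**(F1)** Let $X_1,X_2,\dots$ be finitely many independent centered vectors in $\mathbb R^r$ with $|X_l|\le b$. Suppose that their sum has covariance $\Sigma\succeq\eta I$. The probabilities that the sum and $\mathcal N(0,\Sigma)$ give to a convex set differ by at most $C_rb/\sqrt\eta$ [20].

**(F2)** Let $X,X'$ be independent $\mathrm{Poisson}(\lambda)$ variables. Every atom of $X$ is at most $C/\sqrt\lambda$, and $\Pr[X=X']\ge c/\sqrt{1+\lambda}$. For $t>0$, $\Pr[X\ge\lambda+t]\le e^{-t^2/(2\lambda+2t)}$.

**(F3)** Two parties with public coins can compare two $m$-bit integers with error $\eta$ using $O(\log(m/\eta))$ bits [16].

**(F4)** Let $P_\rho$ be the law of $m$ independent pairs of uniform signs with correlation $\rho$. Every rectangle $R\subseteq\{\pm1\}^m\times\{\pm1\}^m$ satisfies $P_\rho(R)^{1+|\rho|}\le P_0(R)$. This is two-function hypercontractivity [21, Chapter 10].

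**(F5)** For standard Gaussian $Z$, the function $\phi(s)=\mathbb E\tanh^2(s+\sqrt sZ)$ is nondecreasing and concave on $[0,\infty)$ [22].

## Appendix B

Whenever $d$ is taken large we assume $d\ge4K^2$, so that $d/2\le d_{ab}\le2d$.

### B.1 Proof of Lemma 3.1

We use induction on $L$. The posterior $\beta^0$ is a bounded function of $x_o$, which settles $L=0$.

Put $g_a=\sum_b\kappa_{ab}\beta_b^L$, so that $|g_a|\le K$. Given root class $a$, the observed depth-$L$ subtrees at the children form a Poisson process with intensity $d+\sqrt d\,g_a$ relative to their law under $\mathcal T$. Bayes' rule gives $\beta^{L+1}=h(\beta^0,\Lambda)$, where $h(p,\Lambda)_a=p_ae^{\Lambda_a}/\sum_bp_be^{\Lambda_b}$ and
$$\Lambda_a=\sum_j\log\Big(1+\frac{g_a(j)}{\sqrt d}\Big)-\sqrt d\,\mathbb Eg_a=Yg_a-\tfrac12\mathbb Eg_a^2+O(d^{-1/2}).\tag{5}$$
The error term is in $\|\cdot\|_2$. It follows from expanding the logarithm and applying (4).

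The map $h$ is Lipschitz in $\Lambda$, uniformly in $p$. By induction, choose pattern polynomials $\tilde g_a$ with $\|\tilde g_a-g_a\|_2\le\varepsilon'\le1$. Replacing $\Lambda_a$ by $\tilde\Lambda_a=Y\tilde g_a-\frac12\mathbb Eg_a^2$ costs $O(\varepsilon'+d^{-1/2})$.

By (3), given the root class, the means and variances of $\tilde\Lambda$ are bounded in terms of $K$, and its higher cumulants are $O(d^{-1/2})$. Choose $\eta>0$ such that $\mathbb Ee^{2\eta|Z|^2}\le2$ for every Gaussian vector $Z\in\mathbb R^q$ with these bounds on its means and variances.

Polynomials times $e^{-\eta|\Lambda|^2}$ are uniformly dense among continuous functions vanishing at infinity. Since $p$ ranges over a compact simplex, there is a polynomial map $P$ with
$$|h(p,\Lambda)-P(p,\Lambda)|\le\varepsilon'e^{\eta|\Lambda|^2}.$$
We claim that $\mathbb E\big[|h(p,\tilde\Lambda)-P(p,\tilde\Lambda)|^2\mid a\big]\le3\varepsilon'^2$ for large $d$, uniformly in the model, $a$ and $p$. Otherwise, take a sequence of violations with $d\to\infty$ along which $p$, the mean and the covariance converge. Then $\tilde\Lambda$ converges to a Gaussian in distribution and in all moments. The limit of the expectation is at most $2\varepsilon'^2$, a contradiction.

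Given the root class, $\beta^0$ is independent of $\tilde\Lambda$, so the bound also holds with $p=\beta^0$. The coordinates of $P(\beta^0,\tilde\Lambda)$ are pattern polynomials of bounded complexity. Taking $\varepsilon'$ small completes the induction. ∎

### B.2 Proof of Lemma 3.2

We use induction on $k$, and fix a pattern with $k$ vertices. Constants $c,C>0$ depend only on $k$ and $K$. Put $D=k^2$ and
$$z_v=\xi_v\delta^v,\qquad \xi_v\in\{1,\dots,D+1\},\qquad \xi_k=1.$$
We always take $\delta$ small first and $d$ large afterwards.

A quantity is *negligible* if, for every $r$, it is at most $C_r\delta^r+o(1)$. Here $o(1)$ tends to $0$ as $d\to\infty$ with $\delta$ fixed, uniformly in the model and the functions $\psi_v$. We write $g\simeq g'$ if $\|g-g'\|_2$ is negligible. By (4), $Y$ preserves this relation. For bounded statistics it suffices that $\|g-g'\|_1$ be negligible.

**Step 1: an exact recursion.** Let step $t$ use the feature $f^{(t)}$ and produce the set $S_t$. Put $s_0(j)=1$. Say that $j$ *passes test $t$* if
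$$f^{(t)}(\text{parent of }j)+\sum_{l\text{ child of }j}f^{(t)}(l)\,s_{t-1}(l)$$
satisfies the condition of step $t$. Let $s_t(j)$ indicate that $j$ passes tests $1,\dots,t$. The root is treated as having a parent of color $0$.

If $j$ is the root or its parent lies in $S_{t-1}$, then $s_t(j)=\mathbf 1\{j\in S_t\}$. Indeed, by induction $s_{t-1}(j)=\mathbf 1\{j\in S_{t-1}\}$. When this equals $1$, the induction hypothesis applies to the children of $j$, and test $t$ is the actual split.

The variable $s_t(j)$ depends only on the colored subtree at $j$ and on the color of its parent. Let $P_t^{w|w'}(j)$ be the probability that $s_t(j)=1$, given the uncolored subtree, when $j$ is assigned color $w$ and its parent color $w'$. This is a statistic. If step $t$ is the read of $v$, we set
$$\theta_v=d\,z_v^2\,\mathbb E\big[\psi_vP_{t-1}^{v|\bar v}\big].\tag{6}$$

**Step 2: the ideal response.** For $z$ near $0$, define recursively
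$$Q_u(z)=\psi_u(x_o)\,\Pr\big[G_v>0\text{ for all }v\le\bar u,\ \ H_v+z_vYQ_v(z)\le0\text{ for all children }v\text{ of }u\big].\tag{7}$$
The probability is over a centered Gaussian vector $(G,H)$ with covariance $\Sigma_u(z)$ given by
$$\begin{gathered}\operatorname{Var}G_v=2^{2-v}\mathbb E\psi_v,\qquad \operatorname{Cov}(G_v,H_v)=\mathbb EQ_v,\\ \operatorname{Cov}(H_v,H_{v'})=\mathbf 1_{v=v'}\mathbb EQ_v-z_vz_{v'}\mathbb E[Q_vQ_{v'}],\end{gathered}\tag{8}$$
all other entries being zero. The statistic $Q_u$ depends only on those $z_v$ for which $v$ is a proper descendant of $u$.

At $z=0$, coordinates with different indices are independent. Inductively $Q_v(0)\le2^{-v}\psi_v$, so the correlation of $G_v$ and $H_v$ is at most $\frac12$. Each index therefore contributes a factor of at least $\frac16$ to (7), and $Q_u(0)\ge6^{-k}/2$. It follows, again by induction, that $\Sigma_u(z)\succeq cI$ and $\mathbb EQ_u(z)\ge c$ on a neighborhood of $0$ depending only on $k$ and $K$.

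An orthant probability of a Gaussian is a smooth function of its mean and covariance. All its derivatives are bounded when $cI\preceq\Sigma\preceq CI$. Taylor's theorem, (4) and Hölder's inequality now give, by induction on $u$,
$$Q_u(z)=\sum_{|\alpha|\le D}z^\alpha q_{u,\alpha}+O(|z|^{D+1})\quad\text{in every norm }\|\cdot\|_r.\tag{9}$$
Each application of $Y$ in (7) comes with a factor $z_v$, and the entries of $\Sigma_u$ are scalars. Hence $q_{u,\alpha}$ is a pattern polynomial of bounded complexity whose patterns have at most $|\alpha|$ edges.

Let $q_u^*$ be the coefficient of the product of $z_v$ over all proper descendants $v$ of $u$. We claim that
$$q_u^*=\gamma_um_u+(\text{patterns with fewer edges than that of }m_u),\qquad|\gamma_u|\ge c.\tag{10}$$
A nonconstant term of $\Sigma_u(z)$ uses a power of $z$ without adding an edge. To find the terms with the most edges, we may therefore freeze $\Sigma_u$ at $z=0$. Then (7) becomes $\psi_u$, times a power of $\frac12$, times the product over the children $v$ of $\Gamma_v(z_vYQ_v)$, where
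$$\Gamma_v(h)=\Pr[G_v>0,\ H_v+h\le0].$$
The variable $z_v$ occurs only in its own factor and must appear to the first power. So only the linear term of each $\Gamma_v$ contributes. Its coefficient is
$$\Gamma_v'(0)=-\frac1{2\sqrt{2\pi\,\mathbb EQ_v(0)}},$$
which is bounded away from $0$. The terms with the most edges are thus those of a multiple of $\psi_u\prod_vYq_v^*$, and (10) follows from (2) by induction.

**Step 3: the tree follows the ideal response.** We prove three statements by induction on $t$.

(a) If step $t$ is the call of $u$, then $P_{t-1}^{u|w}\simeq2^{1-u}$ for every color $w$.

(b) If step $t$ is the read of $u$, or if $t=2k$ and $u=k$, then $\psi_uP_{t-1}^{u|w}\simeq Q_u(z)$ for every color $w$.

(c) If step $t$ is the read of $v$, then a vertex assigned a color other than $\bar v$ fails test $t$ with negligible probability, whatever the color of its parent. This probability includes the choice of its subtree.

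*Proof of (a) and (b).* Consider a vertex of color $u$. By (c), we may disregard all earlier reads except those of children of $u$.

Condition on the uncolored subtree. For each earlier call of some $v$, let $\hat G_v$ be the sum over the children in that test, divided by $z_v\sqrt d$. For each remaining read of some $v$, let $\hat H_v$ be the sum over the children minus $\theta_v$, divided by $z_v\sqrt d$. The children contribute independently. Each child, and also the parent, contributes $O(1/(z_k\sqrt d))=o(1)$.

Let $g_v$ and $g_v'$ denote $\psi_vP^{v|u}$ just before the call of $v$ and just before the read of $v$, respectively. Write
$$\langle g\rangle=d^{-1}\sum_{l}g(l)=\mathbb Eg+d^{-1/2}Yg,$$
where $l$ runs over the children. No feature distinguishes the colors $v$ and $-v$ before the call of $v$, so $\hat G_v$ has conditional mean $0$. By (6), $\hat H_v$ has conditional mean $z_vYg_v'$. Each child has one color, and a child of color $v$ that is counted in the read was also counted in the call. The conditional covariances are therefore exactly
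$$\begin{gathered}\operatorname{Var}\hat G_v=2\langle g_v\rangle,\qquad\operatorname{Cov}(\hat G_v,\hat H_v)=\langle g_v'\rangle,\\ \operatorname{Cov}(\hat H_v,\hat H_{v'})=\mathbf 1_{v=v'}\langle g_v'\rangle-z_vz_{v'}\langle g_v'g_{v'}'\rangle,\end{gathered}$$
and all others vanish.

By induction, $g_v\simeq2^{1-v}\psi_v$ and $g_v'\simeq Q_v$. So the means and covariances differ negligibly, in $\|\cdot\|_2$, from those in (7) and (8). Outside an event of negligible probability, the covariance lies between $cI$ and $CI$. On that event we apply (F1) and the Lipschitz continuity of orthant probabilities.

In case (a), only $u-1$ uncorrelated calls remain, which gives $2^{1-u}$. In case (b), the remaining tests are the calls of $1,\dots,\bar u$ and the reads of all children of $u$, which gives (7).

*Proof of (c).* Put $u=\bar v$ and $p^w=\mathbb E[\psi_vP_{t-1}^{v|w}]$. By (b), $p^0\ge c$. We first show that
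$$p^u-p^w\ge\frac{c}{\delta^u\sqrt d}\qquad\text{for every color }w\ne u.\tag{11}$$

Consider a vertex of color $v$, and now condition only on its class. Its children, marked with their colors and survival histories, form a Poisson process independent of its feature. Let $E_{v'}$ be the event that it passes those tests before step $t$ that are the call or the read of $v'$. These events involve disjoint sets of colors, so they are independent. A parent of color $\pm v'$ affects only $E_{v'}$. There are four cases.

- If $w=0$ or $|w|>u$, the color $w$ has not been used yet, and $p^w=p^0$.
- If $1\le|w|<u$, the parent shifts at most two sums by $1$. By (a) and (b), each of these sums has an independent Poisson summand of mean at least $c\,dz_{|w|}^2$. By (F2), $|p^w-p^0|\le C/(\delta^{u-1}\sqrt d)$.
- If $w=-u$, the parent only lowers the sum in the call of $u$, so $p^w\le p^0$.
- If $w=u$, the parent affects only the call of $u$, since $u$ has not been read yet. The children contribute $X-X'$ to it, where $X,X'$ are independent Poisson variables with a common mean of at most $2dz_u^2$. The parent raises $\Pr[E_u]$ by $\Pr[X=X']\ge c/(z_u\sqrt d)$. This holds for every class, so $p^u\ge(1+c/(z_u\sqrt d))\,p^0$.

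For small $\delta$, these estimates imply (11).

Now take a vertex of color $w\ne u$ and any class. Its number of children counted in the read of $v$ is Poisson. By (6) and (11), the mean is at most
$$z_v^2(dp^w+K\sqrt d)\le\theta_v-c\,z_v^2\sqrt d\,\delta^{-u},$$
and it is also at most $2dz_v^2$. Since $z_v\ge\delta^{u-1}$, the threshold exceeds the mean by at least $c\,z_v\sqrt d/\delta$. The parent adds at most $1$. By (F2), the test fails with probability at most $e^{-c/\delta^2}+o(1)$. This proves (c).

**Step 4: extracting the coefficient.** Let $O_z$ be the output of the tree. By Step 1 and (b),
$$z_k^{-2}\,\mathbb E[O_z\mid\mathcal T]=\psi_kP_{2k-1}^{k|0}\simeq Q_k(z).$$
Choose $\omega_1,\dots,\omega_{D+1}$ with $\sum_\xi\omega_\xi\xi^e=\mathbf 1_{e=1}$ for $0\le e\le D$. Since $D\ge\binom k2$, Eq. (9) gives
$$\Big\|\,\delta^{-\binom k2}z_k^{-2}\sum_{\xi_1,\dots,\xi_{k-1}}\Big(\prod_{v<k}\omega_{\xi_v}\Big)\mathbb E[O_z\mid\mathcal T]-q_k^*\Big\|_2\le C\delta+o(1).$$
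Fix $\delta$ small. Replace each conditional expectation by the average of $M$ copies of the tree with independent colorings. Each average has error at most $M^{-1/2}$ in $\|\cdot\|_2$, so $M$ can be chosen independently of $d$ and of the model.

Thus, for large $d$, a basic forest of bounded size approximates $q_k^*$ to any prescribed accuracy. The smaller patterns in (10) are covered by the induction on $k$, and there are none when $k=1$. Subtracting their forests and dividing by $\gamma_k$ proves the lemma. ∎

### B.3 Proof of Lemma 3.3

Put $B=\sum_{r\le L}((1+K)d_0)^r$. The expected number of vertices of class $a$ in the ball of radius $L$ is at most $\pi_aB$.

Partition the features into boundedly many cells, on each of which $\beta^0$ varies by at most $\eta$ in total variation. Resampling a feature from the marginal law conditioned on its cell changes the law of $(\sigma,x)$ by at most $\eta$. Doing this throughout the ball changes its law by at most $B\eta$. So the best rule that sees only the ball and the cells has error at most $R_L+B\eta$. Take $\eta=\varepsilon/(2B)$.

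Give each vertex a name consisting of its cell and a uniform element of $[M]$, and use the indicators of names as features. By Markov's inequality and a union bound, some $M=M(B,\varepsilon)$ makes all names in the ball distinct with probability at least $1-\varepsilon/2$. We show that a single basic tree then reconstructs the ball.

Splits with $\ell=0$ find the name of the root. Suppose that generations $0,\dots,r-1$ are known, where $r\le L$. Let $a_0,\dots,a_{r-1}$ be the names along a path from the root, and let $a_r$ be a name that does not occur in those generations. Start from $S=V$. For $j=r,r-1,\dots,1$, remove every vertex that has a neighbor in $S$ named $a_j$.

The step for $j$ removes none of $a_0,\dots,a_{j-2}$. The first step removes $a_{r-1}$ exactly when it has a child named $a_r$. Each later step removes $a_{j-1}$ exactly when $a_j$ survived. So the outcome of the last split at the root tells whether that child exists.

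The tree performs this test for all paths and names, and then outputs the best prediction for the reconstructed ball. Its size depends only on $L$ and the number of names. ∎

### B.4 Proof of Theorem 3.4

Let $\eta_b=\sum_{a:y(a)=b}\beta_a^L$. Lemmas 3.1 and 3.2 give $d_0$ such that, for $d\ge d_0$, a basic forest $F$ of bounded size satisfies $\|F_b-\eta_b\|_2\le\tau^2$ for all $b$. Here $\tau=\varepsilon/(q^2+1)$.

Let $\zeta$ be uniform in $[0,\tau]^q$. Predicting $\arg\max(\eta+\zeta)$ has error at most $R_L+\tau$. The difference of two coordinates of $\zeta$ has density at most $1/\tau$. So $F+\zeta$ and $\eta+\zeta$ order a given pair of coordinates differently with probability at most $2\tau$. Summing over pairs, some fixed $\zeta$ gives
$$\operatorname{err}(F+\zeta)\le R_L+\tau+q^2\tau=R_L+\varepsilon .$$
We add $\zeta$ to the leaves of one tree. Lemma 3.3 covers $d\le d_0$. ∎

### B.5 Proof of Corollary 3.5

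Let $g_L=\beta_+^L-\beta_-^L$. By (5), half of the posterior log-odds given $L+1$ generations equals $\sqrt\mu\,x_o+\lambda Yg_L+O(d^{-1/2})$. Since $\mathbb E[\sigma g_L]=\mathbb Eg_L^2$, Eq. (3) and induction show that, given $\sigma_o$, this converges to $\mathcal N(\sigma_os_{L+1},s_{L+1})$ as $d\to\infty$, where
$$s_0=\mu,\qquad s_{L+1}=\mu+\lambda^2\phi(s_L).$$
Thus $R_L\to\Pr[Z>\sqrt{s_L}]$.

Let $R_L^+$ be the Bayes error when the classes in generation $L$ are also revealed. The same argument applies to it, with the recursion started from $s_1=\mu+\lambda^2$. By (F5), both sequences are monotone and bounded. Also $(\mu+\lambda^2\phi(s))/s$ is strictly decreasing, so they converge to the same fixed point. Choose $L$, and then $d_0$, so that $R_L\le R_L^++\varepsilon/2$ for $d\ge d_0$.

It remains to recall why $\liminf_nR_n^*\ge R_L^+$, as in [5, 19]. Reveal the classes of all vertices at distance at least $L$ from $o$, which can only lower the Bayes error. The data outside the ball then affect the hidden classes only through non-edges. With high probability the ball is a tree of size at most $\log n$ and the classes are balanced up to $n^{2/3}$. The likelihood of the non-edges then depends on the hidden classes only through a factor $1+o(1)$. So the posterior converges to the one on $\mathcal T$ with generation $L$ revealed.

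Theorem 3.4 with accuracy $\varepsilon/2$ finishes the proof. ∎

### B.6 Proof of Theorem 4.1

Put $\alpha=\varepsilon/8$ and $K=2/\alpha$. A class consists of a letter in $\{\mathsf A,\mathsf B,\mathsf M,\mathsf T\}$ and two independent uniform signs $a,b$. The letter $\mathsf T$ has probability $1-3\alpha$, and each other letter has probability $\alpha$. The feature reveals the letter. It also reveals $a$ if the letter is $\mathsf A$, and $b$ if it is $\mathsf B$. The target is $y=ab$. For classes with signs $(a,b)$ and $(a',b')$, set
$$\kappa=\begin{cases}Kaa'&\text{for the letters }\{\mathsf A,\mathsf M\},\\Kbb'&\text{for the letters }\{\mathsf B,\mathsf M\},\\Kaba'b'&\text{for the letters }\{\mathsf T,\mathsf M\},\\0&\text{otherwise.}\end{cases}$$

**Part 1.** At an $\mathsf M$-vertex, the sum of the revealed signs of its $\mathsf A$-children has mean $\alpha K\sqrt d\,a$ and variance $\alpha d$. By Chebyshev's inequality, its sign estimates $a$ with error at most $\alpha/4$, ties being broken at random. Estimating $b$ in the same way gives an estimate of $ab$ with error $\eta\le\alpha/2$. By symmetry, $\eta$ does not depend on the signs.

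At a $\mathsf T$-root, the sum of these estimates over its $\mathsf M$-children has mean $(1-2\eta)\alpha K\sqrt d\,y$ and variance $\alpha d$. Its sign is wrong with probability at most $\alpha$. Hence $R_2\le4\alpha=\varepsilon/2$, and Theorem 3.4 applies.

**Part 2.** Condition on the root having letter $\mathsf T$. The shape of $\mathcal T$ and its letters are independent of $y$, because $\kappa$ averages to zero over the signs of a child. Moreover, $\kappa$ depends on the signs only through $aa'$ and $bb'$. Given the letters, the signs of each child are therefore those of its parent multiplied by a pair of signs attached to the edge, and these pairs are independent across edges.

Make the following public:

- the shape, the letters and all seeds;
- the sign pairs on all edges not incident to the root;
- the signs of the root's children with letters other than $\mathsf M$.

Let $m$ be the number of $\mathsf M$-children of the root, so that $m\le d$ with probability $1-o(1)$. Given the public data, $y$ is uniform, and the signs $(a_j,b_j)_{j\le m}$ of these children have law $P_{\rho y}$, where $\rho=K/\sqrt d$. Give $(a_j)$ to Alice and $(b_j)$ to Bob.

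Alice can compute the first sign of every non-root vertex, and Bob the second. The root's feature is public. So the features of each vertex, including the auxiliary ones, are known to at least one of them.

An attention-free split compares a threshold with $\sum_j(A^\ell)_{oj}f(j)$ or with $(A^\ell)_{oo}f(o)$. Either quantity is a number known to Alice plus a number known to Bob. Alice's number lies in a public list of at most $2^m$ values, so the split amounts to comparing two ranks with $m+1$ bits each. Let $F_d$ have $N_d$ splits. By (F3), the parties can evaluate it with error $o(1)$ using $C=O(N_d\log d)=o(\sqrt d)$ bits.

Fix the public data and coins. The transcripts partition the inputs into at most $2^C$ rectangles $R$. By (F4), for either value of $y$,
$$\sum_RP_{\rho y}(R)\ln\frac{P_{\rho y}(R)}{P_0(R)}\le\rho\sum_RP_{\rho y}(R)\ln\frac1{P_{\rho y}(R)}\le\rho\,C\ln2=o(1).$$
By Pinsker's inequality, the laws of the transcript for $y=1$ and $y=-1$ are at total variation distance $o(1)$. The forest therefore errs with probability at least $\frac12-o(1)$ on $\mathsf T$-roots, and
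$$\liminf_{d\to\infty}\operatorname{err}(F_d)\ge\frac{1-3\alpha}2\ge\frac12-\varepsilon.\qquad∎$$
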